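# Multi-class adversarial learning with exact margins: sample complexity lower bounds from graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertolace, Gatsis and Margellos bound the robust error of a $k$-class classifier, for attacks of power $\xi$ in an arbitrary norm, by a surrogate loss that asks for a Lipschitz certificate of radius $2\xi$ on the training data. We determine how many samples such a guarantee needs for linear classifiers when the certificate is replaced by the exact distance to the decision boundary, and the factor $2$ by a factor $\lambda>1$. The answer is a staircase. For $2t-1<\lambda<2t+1$ it equals, up to logarithms, the largest number of edges in a graph with $k$ vertices and no cycle of length at most $2t$. This is $k^2$ for $\lambda<3$, then $k^{3/2}$, then $k^{4/3}$, and in general it is the subject of the girth conjecture of Erdős. For Euclidean attacks the dependence on $k$ is nearly linear, but this is unstable. At $\lambda=2$ it becomes quadratic once the distortion from a Euclidean norm may exceed $2$. For every $\lambda$, algebraic geometry codes give norms of bounded distortion that need $k^{1+1/\lambda^2}$ samples. The lower bounds extend to every maximum-margin classifier on robustly separable data.

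## I. Introduction

A classifier that withstands a somewhat stronger adversary on the training data should withstand the actual adversary on new data. Bertolace, Gatsis and Margellos [1] turn this principle into finite sample guarantees for attacks in an arbitrary norm. Their surrogate loss vanishes when the score margin is at least $2B\xi$, where $\xi$ is the adversarial power and $B$ is a Lipschitz constant of the scores. For $k$ classes their complexity term carries a factor $k$, so the sample size grows like $k^2$.

Two improvements suggest themselves. The first is to reduce the factor $k$. For Euclidean linear scores with a common norm bound, $\sqrt k$ suffices up to logarithms [2]. The second is to remove the common constant $B$. Each pair of classes has its own Lipschitz constant, and for linear scores these constants give the exact distance to the decision boundary. For two classes the two descriptions agree. For more classes, a common constant penalizes examples that no attack can reach.

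We show that the two improvements are incompatible in general, and we determine the price of the second.

### A. Our methodology and contribution

We ask how many samples ensure that robustness at radius $\lambda\xi$ on the sample implies robustness at radius $\xi$ on the population. We assume throughout that the corresponding binary problem has bounded complexity. Let $N_t(k)$ be the largest number of edges in a graph with $k$ vertices and no cycle of length at most $2t$. Our results, up to logarithmic factors, are as follows.

- **Arbitrary norms.** For $2t-1<\lambda<2t+1$, the worst-case sample complexity is of order $N_t(k)$. It is attained by $\ell_1$ attacks in dimension less than $3k$ (Theorems III.1 and III.2).
- **A sharp threshold.** Order $k$ samples suffice for $\ell_\infty$, and for norms within a factor $K<\lambda$ of a Euclidean norm. For $\lambda\le2$, every $K>\lambda$ admits a norm that needs order $k^2$ samples (Theorems III.1 and III.3).
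- **No constant $\lambda$ restores linear growth.** For every $\lambda$, some norm within a factor $K(\lambda)$ of a Euclidean norm needs $k^{1+1/\lambda^2}$ samples (Theorem III.3).
- **Maximum-margin training.** Lower bounds of the same orders hold for every maximizer of the exact margin over all linear classifiers (Theorem III.4).

The lower bounds concern uniform guarantees such as those of [1], learners confined to a given hypothesis class, and the maximum-margin rule. They make no claim about unrestricted learners.

### B. Related work

Comparing robust errors at two radii is known as tolerant learning [3]. Tolerant empirical risk minimization has dimension-dependent guarantees for regular binary classes [4]. Dimension-free bounds for binary linear classifiers appear in [5], [6]. For several classes, [7], [8] bound adversarial Rademacher complexities from above under a common norm constraint. Pairwise margins enter the bound of [9] through a sum over all pairs of classes, and their minimum motivates the training method of [10]. We know of no earlier lower bound of order $k^{1+c}$ for linear classifiers whose binary problem has bounded complexity, and of no earlier trade-off between $\lambda$ and the exponent of $k$.

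Our examples hide a subset of the data in parameters that do not affect clean predictions. This device is used against empirical risk minimization in [11], [12] and, with nearly orthogonal vectors, in [13]. Greedy spanners [14] and lower bounds from subgraphs of a graph of large girth [15], [16] are standard in the theory of finite metrics.

The usual embeddings of these graphs do not give nearly Euclidean norms, so Theorem III.3 needs a different construction. It draws on three known ideas: the girth argument of Margulis [18], integer versions of algebraic graphs of large girth [19], and testing an incidence modulo a random prime. Over the integers, point–line incidence has no test of constant cost [20]. We work instead over curves with many rational points [21], which keeps the distortion independent of $k$.

## II. Learning in the presence of an adversary

### A. Adversarial attacks and exact margins

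Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $X$ be a subset of its unit ball. Examples are drawn from a distribution $\mathbb P$ on $X\times[k]$, where $[k]=\{1,\dots,k\}$ and $k\ge4$. A linear classifier $W=(w_1,\dots,w_k)$ gives class $c$ the score $\langle w_c,x\rangle$. Its *exact margin* is
$$
\rho_W(x,y)=\min_{c\ne y}\frac{\langle w_y-w_c,x\rangle}{\|w_y-w_c\|_*},\qquad\text{with }0/0=0 .
$$
By duality, a perturbation of norm at most $\xi$ can make a wrong class score at least as much as $y$ if and only if $\rho_W(x,y)\le\xi$. The robust error is therefore
$$
\mathcal R^\xi[W]=\mathbb P\{\rho_W\le\xi\}.
$$
We write $\widehat{\mathcal R}^\xi[W]$ for its empirical version on $m$ independent examples.

**Definition II.1.** *Rademacher constant.* The set $X$ has Rademacher constant $T\ge1$ if $\mathbb E\|\sum_{i=1}^n\sigma_ix_i\|\le T\sqrt n$ for all $n$ and all $x_1,\dots,x_n\in X$, where the $\sigma_i$ are independent uniform signs.

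This says that linear functions of dual norm at most one have Rademacher complexity at most $T/\sqrt n$. The lemma on linear classifiers in [1] states this with $T=1$. That holds for the Euclidean ball but fails for the standard basis of $\ell_1$, so we make it a hypothesis. For the $\ell_\infty$ ball one may take $T=\sqrt{2\log 2d}$.

**Definition II.2.** *$K$-Euclidean norm.* A norm is $K$-Euclidean if some inner product norm $|\cdot|$ satisfies $|x|\le\|x\|\le K|x|$ for all $x$.

The dual of such a norm is $K$-Euclidean, and its unit ball has Rademacher constant $K$.

### B. Training at an inflated radius

The surrogate losses in [1] are $\phi_{\lambda,\xi}(z)=(\lambda-z/\xi)_+$, used there with $\lambda=2$. Applied to the exact margin, they vanish when $\rho_W\ge\lambda\xi$. We study the gap
$$
\Delta=\sup_W\Big(\mathcal R^\xi[W]-\widehat{\mathcal R}^{\lambda\xi}[W]\Big),\qquad\lambda>1 .
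$$
It controls adversarial training. If $\widehat W$ minimizes $\widehat{\mathcal R}^{\lambda\xi}$ over a class $\mathcal H$ of linear classifiers, then
$$
\mathbb E\,\mathcal R^\xi[\widehat W]\le\inf_{W\in\mathcal H}\mathcal R^{\lambda\xi}[W]+\mathbb E\Delta. \tag{1}
$$

We will use the classical bounds $k-1\le N_t(k)\le k^{1+1/t}+k$. The girth conjecture of Erdős asserts that $N_t(k)=\Theta(k^{1+1/t})$ for each fixed $t$. It is known for $t=1,2,3,5$; see [16].

## III. Main results

### A. Sample complexity bounds

#### 1) Upper bounds

**Theorem III.1.** *Exact-margin guarantee.* Let $X$ have Rademacher constant $T$, and let $\xi,\tau\in(0,1]$. Assume one of the following.

- (i) The norm is arbitrary and $\lambda\ge(2t-1)(1+\tau)$ for an integer $t\ge1$. Set $N=N_t(k)$.
- (ii) The norm is $K$-Euclidean and $\lambda\ge K(1+\tau)$, or it is $\ell_\infty$ and $\lambda\ge1+\tau$. Set $N=0$.

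Then, with $\Lambda=\log\frac{km}{\tau\xi}$ and an absolute constant $C$,
$$
\mathbb E\Delta\le C\sqrt{\frac1m\Big(N\Lambda^2+\frac{kT^2\Lambda^4}{\tau^2\xi^2}\Big)} .
$$
Moreover, $\Delta\le\mathbb E\Delta+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

*Proof.* The numerators of $\rho_W$ add along paths of classes, so they can be recovered from $O(k)$ pairs. The denominators satisfy only the triangle inequality, and we recover them within a factor $2t-1$ from $N_t(k)$ pairs. The full argument is in Appendix II-A. ∎

Case (ii) covers the $\ell_\infty$ and Hilbert space geometries that underlie the two optimization programs in [1].

#### 2) Lower bounds for arbitrary norms

**Definition III.1.** *Shattering.* A set of examples is $(\xi,\lambda)$-shattered if, for each subset $J$, some linear classifier has $\rho_W>\lambda\xi$ on $J$ and $0<\rho_W\le\xi$ on the remaining examples.

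All these classifiers label every clean example correctly. They differ only in robustness.

**Lemma III.1.** Suppose that $N\ge2$ examples in $X\times[k]$ are $(\xi,\lambda)$-shattered, and let $m\ge1$.

- (a) Under the uniform distribution on these examples, every sample of size $m$ admits a classifier with $\widehat{\mathcal R}^{\lambda\xi}[W]=0$ and $\mathcal R^\xi[W]\ge1-m/N$.
- (b) There is a finite class $\mathcal H$ of linear classifiers such that every learner with output $\widehat W\in\mathcal H$ satisfies, for some $\mathbb P$,
$$
\mathbb E\,\mathcal R^\xi[\widehat W]-\min_{W\in\mathcal H}\mathcal R^{\lambda\xi}[W]\ge\frac1{20}\min\Big\{1,\sqrt{N/m}\Big\}.
$$
By (1), the same lower bound holds for $\mathbb E\Delta$ under some $\mathbb P$.

*Proof.* This is a standard testing argument, given in Appendix II-B. ∎

**Theorem III.2.** *$\ell_1$ attacks.* Let $1<\lambda<2t+1$ and $0<\xi\le\frac1{4(2t+1)^2}$. For the $\ell_1$ norm in some dimension $d<3k$, there is a set $X$ with Rademacher constant $1$ such that at least $N_t(k)/2$ examples in $X\times[k]$ are $(\xi,\lambda)$-shattered.

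*Proof.* Each edge of a graph of large girth supplies one example. We realize the metrics of its subgraphs as distances between weight vectors. See Appendix II-C. ∎

**Corollary III.1.** *The staircase.* Fix $t\ge1$, $\lambda\in(2t-1,2t+1)$, $T\ge1$, and $\xi$ as in Theorem III.2. The supremum of $\mathbb E\Delta$ over all norms, all sets with Rademacher constant $T$, and all distributions is
$$
\min\Big\{1,\sqrt{N_t(k)/m}\Big\},
$$
up to constant factors and a factor $\log^2(km)$.

*Proof.* Combine Theorem III.1(i), Theorem III.2, Lemma III.1(b) and $N_t(k)\ge k-1$. ∎

**Remark III.1.** *Effect of the inflation factor.* At $\lambda=2$ the rate is $k/\sqrt m$. The factor $k$ in the multi-class theorem of [1] is thus enough to pay for exact margins, up to logarithms, and it then cannot be reduced. Raising $\lambda$ from $1.01$ to $2.99$ leaves the exponent unchanged. The sample complexity drops to $k^{3/2}$ past $\lambda=3$, and to $k^{4/3}$ past $\lambda=5$. Finding its exponent for $7<\lambda<9$ is equivalent to finding that of $N_4(k)$.

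#### 3) Lower bounds for nearly Euclidean norms

In Theorem III.2 the data occupy a well-behaved part of a norm that is far from Euclidean. Superlinear growth persists when the entire norm is within a constant factor of a Euclidean one. Put
$$
\omega_t=t(t+1)-\lfloor t/2\rfloor\big(\lfloor t/2\rfloor+1\big),
$$
so that $\omega_1=2$, $\omega_2=4$ and $\omega_3=10$.

**Theorem III.3.** *Nearly Euclidean attacks.* Fix $\lambda>1$. In each case below there is $\xi>0$ such that, for all sufficiently large $k$, some $K$-Euclidean norm in dimension $O(k^3)$ has $N$ examples in its unit ball that are $(\xi,\lambda)$-shattered.

- (a) $\lambda<3$, $K$ is any number greater than $\max\{\lambda,3\lambda-4\}$, and $N=\lfloor k^2/4\rfloor$.
- (b) $\lambda<2t+1$, $\epsilon>0$, $K$ depends only on $\lambda,t,\epsilon$, and $N\ge k^{1+1/(\omega_t-1)-\epsilon}$.

*Proof.* We place a graph in Euclidean space so that each edge is stretched by a functional of bounded norm that stretches no other edge. For (b), the graph has many homomorphisms to one fixed graph of large girth, and any two edges have different images under most of them. The functionals are averages over these homomorphisms. See Appendix II-D. ∎

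**Remark III.2.** *A sharp threshold.* For $1<\lambda\le2$, the worst-case sample complexity over $K$-Euclidean norms is at most nearly linear in $k$ when $K<\lambda$, and quadratic when $K>\lambda$. The Rademacher constant is at most $K$ on both sides, so the complexity of the binary problem does not detect the transition.

**Remark III.3.** *Large inflation factors.* The least $t$ with $\lambda<2t+1$ satisfies $t\le(\lambda+1)/2$, and hence $\omega_t-1\le t^2+t-1<\lambda^2$. Part (b) therefore gives $N\ge k^{1+1/\lambda^2}$ for every $\lambda>1$. The construction also shows that at least this many bits are needed to store the distances among $k$ points of a $K$-Euclidean space within a factor $\lambda$. For Euclidean point sets of bounded spread, $O(k\log k)$ bits suffice [17].

### B. Maximum-margin classifiers

Lemma III.1 leaves open whether the difficulty disappears if one searches over all linear classifiers and selects the most robust. Call $W$ a *maximum-margin classifier* if it maximizes $\min_{i\le m}\rho_W(x_i,y_i)$ over all linear classifiers.

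**Theorem III.4.** *Every maximizer overfits.* Let $\lambda$, $k$ and the number $N$ of shattered examples be as in Theorem III.2 or Theorem III.3. There are a finite-dimensional norm, a set $X$ with Rademacher constant $1$, a radius $\xi>0$ independent of $k$, and a distribution on $X\times[k+2]$ with the following properties.

- Some linear classifier has $\mathcal R^{\lambda\xi}[W]=0$.
- For every $m$, with probability at least $1-(4k+2)e^{-m/(8k+4)}$, a maximum-margin classifier exists, and every such classifier has $\mathcal R^\xi[W]\ge\frac12(1-m/N)$.

In the setting of Theorem III.3, the norm is $6K$-Euclidean.

*Proof.* Two auxiliary classes force each maximizer to be close to a mixture of classifiers indexed by sets of edges. A small perturbation of the norm then selects the set of observed edges. See Appendix II-E. ∎

**Remark III.4.** *Price of maximizing the margin.* For $Ck\log k\le m\le N/2$, every maximizer has robust error at least $1/4$ with high probability. Conversely, on data separable at radius $\lambda\xi$, a maximizer has $\widehat{\mathcal R}^{\lambda\xi}=0$, so Theorem III.1 applies to it. The worst-case sample complexity of the maximum-margin rule therefore follows the same staircase. The dimension in Theorem III.4 is exponential in $N$, whereas it is polynomial in the preceding lower bounds.

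## IV. Conclusion

With exact margins, the cost of extending the guarantee of [1] from two classes to $k$ is governed by the extremal function $N_t(k)$. It is quadratic at the inflation factor used there. It remains superlinear for every constant factor, even among norms of bounded Euclidean distortion.

Two gaps remain. At an odd integer $\lambda$, our bounds give only the two adjacent steps of the staircase. For nearly Euclidean norms and $\lambda>3$, the exponents do not match. For example, when $3<\lambda<5$, the supremum of the exponent over $K$ lies between $4/3$ and $3/2$.

## Appendix I. Definitions and theorems

Below, $C$ denotes an absolute constant and $\mathbf e_c$ a standard basis vector.

For a class $\mathcal F$ of real functions, $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and levels $r_1,\dots,r_n$ with the following property. For every sign vector $\sigma$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$.

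**Theorem A.1** ([22, Theorem 12.8]). Let $\mathcal F$ take values in $[-1,1]$, and let $0<\eta\le1$. The restriction of $\mathcal F$ to any $n$ points has an $\eta$-cover $\mathcal C$ in the maximum norm with $\log|\mathcal C|\le C(1+\mathrm{fat}_{\eta/4}(\mathcal F))\log^2(2n/\eta)$.

**Theorem A.2** (Warren's bound, in the form of [23]). A list of $M$ real polynomials of degree at most $2$ in $n$ variables has at most $(CM)^n$ sign patterns in $\{-,0,+\}^M$.

**Theorem A.3** ([24]). Let $0<\tau\le1$. Any $k$ points of a Hilbert space can be mapped to $\mathbb R^r$, with $r\le C\tau^{-2}\log k$, so that each distance is multiplied by a factor in $[1,1+\tau/5]$.

**Theorem A.4** ([21]). For distinct primes $p,\ell\ge5$, the modular curve $X_0(\ell)$ over $\mathbb F_{p^2}$ is smooth, projective and absolutely irreducible. It has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points.

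## Appendix II. Proofs of main results

### A. Proof of Theorem III.1

Let $\kappa$ be $2t-1$, $K$ or $1$ according to the case, so that $\lambda\ge\kappa(1+\tau)$. Put $s=\lceil\log_2k\rceil$. Then $N_s(k)\le3k$. In case (i) we may assume $t\le s$. Otherwise the hypothesis also holds with $t=s$, and $N_s(k)\Lambda^2$ is absorbed by the second term of the bound.

Fix $2m$ examples $(x_i,y_i)$. We assign to each $W$ a vector $g_W\in\{0,1\}^{2m}$ such that
$$
\mathbf 1\{\rho_W(x_i,y_i)\le\xi\}\le g_W(i)\le\mathbf 1\{\rho_W(x_i,y_i)\le\lambda\xi\}, \tag{2}
$$
and then count these vectors.

*Two spanners.* Put $l_{ab}=\|w_a-w_b\|_*$. For $j\ge1$, scan the pairs $ab$ in nondecreasing order of $l_{ab}$. Add a pair as an edge unless its ends are already joined by a path with at most $2j-1$ edges. The resulting graph $G_j$ has no cycle of length at most $2j$, so it has at most $N_j(k)$ edges. Every pair $ab$ is joined in $G_j$ by a path with at most $2j-1$ edges, each of length at most $l_{ab}$. Call such a path *good*.

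*Numerators.* Let $\mathcal F$ be the class of linear functions on $X$ of dual norm at most one. If $n$ points witness $\mathrm{fat}_\gamma(\mathcal F)\ge n$, averaging over signs gives $n\gamma\le T\sqrt n$. Thus $\mathrm{fat}_\gamma(\mathcal F)\le T^2/\gamma^2$. With $\eta=\tau\xi/(8s)$, Theorem A.1 gives an $\eta$-cover $\mathcal C$ of $\mathcal F$ on the $2m$ inputs, with
$$
\log|\mathcal C|\le CT^2\Lambda^4/(\tau\xi)^2 .
$$
For each edge $e=ab$ of $G_s$ with $a<b$, choose $h_e\in\mathcal C$ such that
$$
|\langle w_a-w_b,x_i\rangle-l_eh_e(i)|\le\eta l_e\quad\text{for all }i .
$$
For a path $P$ in $G_s$ from any class $a$ to any class $b$, define
$$
A_P(i)=\sum_{e\in P}l_e\big(\pm h_e(i)-\eta\big),
$$
where the sign records the direction in which $e$ is traversed. By telescoping, $A_P(i)\le\langle w_a-w_b,x_i\rangle$ for every path. For a good path we also have
$$
A_P(i)\ge\langle w_a-w_b,x_i\rangle-\tau\xi\, l_{ab}/2 .
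$$

*Denominators.* We give each pair $ab$ a list of numbers $D\ge l_{ab}$, at least one of which is at most $\kappa(1+\tau/2)l_{ab}$.

- In case (i), list the lengths of all paths from $a$ to $b$ in $G_t$ with at most $2t-1$ edges.
- For a $K$-Euclidean norm, apply Theorem A.3 to the $w_c$ in an inner product norm between $\|\cdot\|_*$ and $K\|\cdot\|_*$. This gives points $z_c\in\mathbb R^r$. List $D=\|z_a-z_b\|_2$.
- For $\ell_\infty$, the dual norm is $\ell_1$, and $\sqrt{l_{ab}}$ is a Hilbertian metric. Indeed, a coordinate of value $u$ can be represented by $\mathbf 1_{(-\infty,u]}-\mathbf 1_{(-\infty,0]}\in L_2(\mathbb R)$. Apply Theorem A.3 to this metric, and list $D=\|z_a-z_b\|_2^2$.

*The vector $g_W$.* Set $g_W(i)=0$ if, for each $c\ne y_i$, we have $A_P(i)>\xi D$ for some path $P$ from $y_i$ to $c$ in $G_s$ with at most $2s-1$ edges and some $D$ listed for this pair. Otherwise set $g_W(i)=1$.

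If $g_W(i)=0$, then $\langle w_{y_i}-w_c,x_i\rangle>\xi l_{y_ic}$ for all $c\ne y_i$, so $\rho_W(x_i,y_i)>\xi$. Conversely, if $\rho_W(x_i,y_i)>\lambda\xi$, a good path gives
$$
A_P(i)>(\lambda-\tau/2)\,\xi\, l_{y_ic}\ge\kappa(1+\tau/2)\,\xi\, l_{y_ic},
$$
so $g_W(i)=0$. This proves (2).

*Counting.* The logarithm of the number of choices of the graphs and of the $h_e$ is $O((N+k)\log k+k\log|\mathcal C|)$. Once these are fixed, $g_W$ is determined by the signs of $M$ polynomials of degree at most two in the edge lengths and the coordinates of the $z_c$. In the $K$-Euclidean case these polynomials are $A_P(i)$ and $A_P(i)^2-\xi^2D^2$. In the other cases they are $A_P(i)-\xi D$.

We have $\log M=O(\log m+s\log k)=O(\Lambda^2)$. There are at most $N+3k$ variables in case (i), and at most $3k+kr$ in case (ii). By Theorem A.2, the set $\mathcal G$ of all vectors $g_W$ satisfies
$$
\log|\mathcal G|\le C\Big(N\Lambda^2+\frac{kT^2\Lambda^4}{\tau^2\xi^2}\Big).
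$$

*Symmetrization.* Replace $\mathcal R^\xi$ in $\Delta$ by its empirical version on an independent sample, indexed by $m+1,\dots,2m$. By Jensen's inequality this does not decrease the expectation. Condition on the $2m$ examples, and swap examples $i$ and $m+i$ independently with probability $1/2$ for each $i$. By (2) and Massart's finite class lemma, the conditional expectation of the supremum is at most
$$
\mathbb E_\sigma\max_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i\big(g(m+i)-g(i)\big)\le\sqrt{\frac{2\log|\mathcal G|}{m}} .
$$
This proves the bound on $\mathbb E\Delta$. Changing one example changes $\Delta$ by at most $1/m$, so McDiarmid's inequality gives the last assertion. ∎

### B. Proof of Lemma III.1

For (a), let $J$ be the set of observed examples.

For (b), form $n=\lfloor N/2\rfloor\ge N/3$ disjoint pairs of examples. Each $\sigma\in\{0,1\}^n$ selects one example from each pair. Let $W^\sigma$ be the classifier that Definition III.1 associates with the selected set, and let $\mathcal H=\{W^\sigma\}$.

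Put $\beta=\min\{1/2,\sqrt{n/(8m)}\}$. Let $\mathbb P_\sigma$ give mass $(1+\beta)/(2n)$ to each selected example and $(1-\beta)/(2n)$ to its partner. Under $\mathbb P_\sigma$,
$$
\mathcal R^\xi[W^{\sigma'}]=\mathcal R^{\lambda\xi}[W^{\sigma'}]=\frac{1-\beta}2+\frac\beta n\,\big|\{j:\sigma_j\ne\sigma'_j\}\big| .
$$
If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})=\frac\beta n\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}n .
$$
By Pinsker's inequality, the laws of the two samples are at total variation distance at most $\beta\sqrt{2m/n}\le1/2$. For uniformly random $\sigma$, every learner therefore errs on each coordinate with probability at least $1/4$. Its average excess error is at least $\beta/4\ge\frac1{20}\min\{1,\sqrt{N/m}\}$. ∎

### C. Proof of Theorem III.2

Put $L=2t+1$. Take a bipartite subgraph $([k],E)$ containing at least half the edges of a graph that attains $N_t(k)$. All its cycles have length at least $2t+2$. For $J\subseteq E$, let $d_J$ be the path metric of $([k],J)$, truncated at $L$. Then $d_J(a,b)=1$ for $ab\in J$, and $d_J(a,b)=L$ for $ab\in E\setminus J$.

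Let $n$ be a power of two with $k\le n<2k$, and let $u_1,\dots,u_k\in\{\pm1\}^n$ be distinct rows of a Hadamard matrix. In $\mathbb R^n\oplus\mathbb R^k$ with the $\ell_1$ norm, let
$$
X=\{(x,0):\|x\|_2\le n^{-1/2}\}.
$$
Since $\|x\|_1\le\sqrt n\,\|x\|_2$, this set lies in the unit ball and has Rademacher constant $1$. Define
$$
w^J_c=\big(u_c/2,\ (d_J(c,j))_{j\in[k]}\big).
$$
For $a\ne b$, the triangle inequality for $d_J$ gives $\|w^J_a-w^J_b\|_\infty=\max\{1,d_J(a,b)\}=d_J(a,b)$.

Orient each edge arbitrarily. To the edge $ab$ assign the label $a$ and the input
$$
x_{ab}=\frac1{2n}\big(u_a+(1-1/L)u_b,\ 0\big)\in X .
$$
For every $J$, class $a$ has score $1/4$, class $b$ has score $(1-1/L)/4$, and all other classes have score $0$. Since $1\le d_J\le L$ on distinct classes,
$$
\rho_{W^J}(x_{ab},a)=\frac1{4L\,d_J(a,b)} .
$$
With $\xi=1/(4L^2)$, this equals $L\xi>\lambda\xi$ on $J$ and $\xi$ outside $J$. For smaller $\xi$, scale the inputs down. ∎

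### D. Proof of Theorem III.3

Let $1<L\le K$. An *$(L,K)$-system* on a graph $([k],E)$ consists of Euclidean vectors $f_c$, for $c\in[k]$, and $\psi_e$, for $e\in E$, such that:

- $\|f_a-f_b\|_2\le1$ for all $a,b$, and $\|\psi_e\|_2\le K$ for all $e$;
- $|\langle\psi_e,f_a-f_b\rangle|\ge L$ if $ab=e$;
- $|\langle\psi_e,f_a-f_b\rangle|\le1$ if $ab$ is any other edge.

Step 1 reduces the theorem to the construction of such systems. Step 2 gives the system for (a), and Steps 3–5 give the system for (b).

**Step 1: from a system to a norm.** Suppose that a graph with $N$ edges has an $(L,K)$-system with $L>\lambda$. After projecting onto the span of the $f_c$, we may assume that all its vectors lie in $\mathbb R^k$.

Put $n=\lceil3K^2N\rceil$. Choose unit vectors $u_J\in\mathbb R^n$, for $J\subseteq E$, with $|\langle u_J,u_{J'}\rangle|\le1/K$ whenever $J\ne J'$. Normalized random sign vectors fail to have this property with probability at most $4^Ne^{-n/(2K^2)}<1$, by Hoeffding's inequality.

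On $\mathbb R^k\oplus(\mathbb R^n\otimes\mathbb R^k)$ define the dual norm
$$
\|(z,v)\|_*=\max\Big\{\|(z,v)\|_2,\ \max_{J\subseteq E,\ e\in E\setminus J}|\langle u_J\otimes\psi_e,v\rangle|\Big\}.
$$
It lies between $\|\cdot\|_2$ and $K\|\cdot\|_2$. Hence the primal norm is $K$-Euclidean, and its unit ball contains the Euclidean unit ball. The dimension is $O(K^2k^3)$.

Choose $\eta>0$ so that $\mu=\sqrt{1+2\eta^2}$ satisfies $\lambda\mu<L$, and put
$$
w_c^J=(\eta\mathbf e_c,\ u_J\otimes f_c).
$$
Every difference $w^J_a-w^J_b$ has Euclidean norm at most $\mu$, and hence dual norm at most $K\mu$. If $ab\in E\setminus J$, the functional $u_J\otimes\psi_{ab}$ shows that the dual norm is at least $L$. If $ab\in J$, the dual norm is at most $\mu$. Indeed, functionals indexed by $J$ have $e\ne ab$ and contribute at most $1$, while those indexed by $J'\ne J$ contribute at most $K^{-1}\cdot K=1$.

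Orient each edge. To the edge $ab$ assign the label $a$ and the input $\frac12(\mathbf e_a+(1-1/K)\mathbf e_b,\ 0)$. The score of $a$ exceeds that of $b$ by $\eta/(2K)$, and every other score by $\eta/2$. Put $\xi=\eta/(2KL)$. On $J$, the margin of $W^J$ is at least $\eta/(2K\mu)>\lambda\xi$. Outside $J$, it lies in $(0,\xi]$. So the $N$ examples are shattered, and $\xi$ depends only on $\lambda,L,K$.

**Step 2: complete bipartite graphs.** Choose $L\in(\lambda,3]$ with $\max\{L,3L-4\}\le K$. Take the complete bipartite graph with $\lfloor k^2/4\rfloor$ edges, and write each edge as $ab$ with $a$ on the first side.

If $L\le2$, put $f_c=\mathbf e_c/\sqrt2$ and $\psi_{ab}=L(f_a-f_b)$. Then $\|\psi_{ab}\|_2=L$. The inner product $\langle\psi_{ab},f_{a'}-f_{b'}\rangle$ equals $L$, $L/2$ or $0$ when the two edges share two, one or no endpoints, respectively.

If $2<L\le3$, add a coordinate $\mathbf e_0$, and define $\alpha,\beta>0$ by $\alpha^2=\frac{L-1}{3L-4}$ and $\beta^2=\frac{L-2}{3L-4}$. Put
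$$
f_c=\alpha\mathbf e_c\pm\frac\beta2\mathbf e_0,\qquad
\psi_{ab}=\frac{L-1}\alpha(\mathbf e_a-\mathbf e_b)-\frac{L-2}\beta\mathbf e_0,
$$
with the plus sign on the first side. All distances are at most one, because $2\alpha^2+\beta^2=1$. Also $\|\psi_{ab}\|_2=3L-4$, and the three inner products are now $L$, $1$ and $2-L$. This proves (a).

**Step 3: spaces of functions on a curve.** Write $\omega=\omega_t$ and $L_0=2t+1$. Fix $\theta\in(0,1)$ such that
$$
L:=\frac{L_0}{1+\theta L_0}>\lambda .
$$
Fix a small $\epsilon_0\in(0,1)$ and a prime $p\ge5$ with $(p-1)\epsilon_0\ge4t/\theta$. Put $q=p^2$. None of these depends on $k$.

For large $k$, let $r$ be the largest integer with $2q^{(\omega-1)(r+1)}\le k$. By Bertrand's postulate there is a prime $\ell>p$ with $6\epsilon_0r\le\ell+1\le12\epsilon_0r$. Theorem A.4 gives a curve over $\mathbb F_q$ of genus at most $\epsilon_0r$ with at least $2tr/\theta$ rational points. Choose distinct rational points $P_\infty,P_1,\dots,P_n$ with $n\ge tr/\theta$.

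For $1\le j\le t$, let $A_j$ be the space of functions on the curve that have a pole of order at most $jr$ at $P_\infty$ and no other pole. Then $A_iA_j\subseteq A_{i+j}$ for $i+j\le t$. By the Riemann–Roch theorem,
$$
(1-\epsilon_0)jr\le\dim A_j\le j(r+1). \tag{3}
$$
A nonzero element of $A_j$ has at most $tr$ zeros, so it vanishes at no more than $\theta n$ of the points $P_1,\dots,P_n$.

**Step 4: two coset graphs.** Let $z$ be an indeterminate. Let $\Gamma$ be the set of $2\times2$ matrices
$$
I+M_1z+\dots+M_tz^t\pmod{z^{t+1}}
$$
of determinant one, where $M_j$ has entries in $A_j$, is diagonal for even $j$, and is antidiagonal for odd $j$. This set is closed under products and adjugates, so it is a group.

The determinant of a matrix of this form is even in $z$. For even $j$, its coefficient of $z^j$ is $\operatorname{tr}M_j$ plus an element of $A_j$ determined by $M_1,\dots,M_{j-1}$. The determinant condition therefore fixes exactly one entry of each even coefficient, and
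$$
|\Gamma|=\prod_{j\text{ odd}}|A_j|^2\prod_{j\text{ even}}|A_j| .
$$
Since $\sum_{j\le t,\ j\text{ odd}}2j+\sum_{j\le t,\ j\text{ even}}j=\omega$, (3) gives
$$
|\Gamma|\ge q^{(1-\epsilon_0)\omega r},\qquad|\Gamma|/|A_1|\le q^{(\omega-1)(r+1)} .
$$

Let $E_{ij}$ denote the matrix units, and consider the subgroups
$$
U=\{I+xzE_{12}:x\in A_1\},\qquad V=\{I+xzE_{21}:x\in A_1\}.
$$
Let $G$ be the bipartite graph on $\Gamma/U\sqcup\Gamma/V$ in which each $\gamma\in\Gamma$ is an edge from $\gamma U$ to $\gamma V$. It has no multiple edges, because $U\cap V=\{I\}$. It has $2|\Gamma|/|A_1|\le k$ vertices. By maximality of $r$, we have $q^{(\omega-1)r}\ge c_0k$ for some $c_0>0$ independent of $k$. Its number of edges is therefore
$$
N\ge(c_0k)^{(1-\epsilon_0)\omega/(\omega-1)}\ge k^{1+1/(\omega-1)-\epsilon},
$$
provided that $\epsilon_0$ is small and $k$ is large.

Define $\Gamma_0$ and $G_0$ in the same way, with every $A_j$ replaced by $\mathbb F_q$. The graph $G_0$ has at most $2q^{2t}$ vertices. Evaluation at $P_i$ is a homomorphism $\Gamma\to\Gamma_0$ that maps $U$ and $V$ into their counterparts. It induces a graph homomorphism $\pi_i:G\to G_0$ that preserves the two sides. Distinct elements of $\Gamma$ differ in some entry of some $M_j$, so Step 3 gives
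$$
|\{i:\pi_i(\gamma)=\pi_i(\gamma')\}|\le\theta n\quad\text{for distinct edges }\gamma,\gamma' . \tag{4}
$$

We claim that $G_0$ has no cycle of length at most $2t$. A cycle of length $2j\le2t$ would give a relation
$$
(I+x_1zE_{12})(I+x_2zE_{21})\cdots(I+x_{2j}zE_{21})\equiv I\pmod{z^{t+1}},
$$
with all $x_i\in\mathbb F_q$ nonzero. The product of the first $j$ factors is then congruent to the inverse of the product of the last $j$. Both are polynomial matrices of degree at most $j\le t$, so they are equal. Hence the relation holds in $\mathbb F_q[z]$ without truncation. But the coefficient of $z^{2j}$ on the left is $x_1\cdots x_{2j}E_{11}\ne0$, a contradiction. Since $G_0$ is bipartite, all its cycles have length at least $2t+2$.

**Step 5: averaging.** For an edge $e$ of $G_0$, let $h_e(c)$ be the distance in $G_0-e$ from the $U$-end of $e$ to the vertex $c$, truncated at $L_0$. By Step 4, $h_e$ increases by exactly $L_0$ from the $U$-end of $e$ to its $V$-end. It changes by at most one across every other edge.

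In the orthogonal sum of $n$ copies of $\mathbb R^{V(G_0)}$, where $V(G_0)$ is the vertex set of $G_0$, put
$$
f_c=\frac1{\sqrt{2n}}\big(\mathbf e_{\pi_i(c)}\big)_{i\le n},\qquad
\psi_\gamma=\frac{\sqrt{2/n}}{1+\theta L_0}\big(h_{\pi_i(\gamma)}\big)_{i\le n}.
$$
Add isolated vertices with $f_c=0$ until there are $k$ vertices.

The $f_c$ have squared norm at most $1/2$ and nonnegative inner products, so their distances are at most one. Also $\|\psi_\gamma\|_2\le K:=2L_0q^t$. Finally,
$$
\langle\psi_\gamma,f_c\rangle=\frac1{1+\theta L_0}\cdot\frac1n\sum_{i=1}^nh_{\pi_i(\gamma)}(\pi_i(c)).
$$
Across $\gamma$, every summand increases by $L_0$, so this quantity increases by $L$. Across any other edge, (4) shows that at most $\theta n$ summands change by $L_0$, while the others change by at most one. The quantity then changes by at most one.

This is an $(L,K)$-system with $L$ and $K$ independent of $k$. Step 1 now proves (b). ∎

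### E. Proof of Theorem III.4

*Seminorms.* Let $([k],E)$ be the graph with $N$ edges from Appendix II-C or II-D, and let $L>\lambda$ be as there. Put $M=L$ in the first case and $M=K$ in the second.

Add two classes $o$ and $o'$. Call a pair of classes *auxiliary* if it contains at least one of them. In $\mathbb R^{k+2}$, put $g_c=\mathbf e_c/\sqrt2$ for $c\in[k]$, and $g_o=M\mathbf e_o$, $g_{o'}=M\mathbf e_{o'}$.

For $J\subseteq E$, define a seminorm $\nu_J$ using linear maps that vanish on $g_o$ and $g_{o'}$.

- In the first case, $\nu_J(z)=\|F_Jz\|_\infty$, where $F_Jg_c=(d_J(c,j))_{j\in[k]}$.
- In the second case, $\nu_J(z)=\max\{\|Fz\|_2,\ \max_{e\notin J}|\langle\psi_e,Fz\rangle|\}$, where $Fg_c=f_c-f_1$.

In both cases $\nu_J(g_c)\le M$. Moreover, $\nu_J(g_a-g_b)$ is at most one for $ab\in J$ and at least $L$ for $ab\in E\setminus J$. The norm $|z|_J=\max\{\|z\|_2,\nu_J(z)\}$ therefore satisfies
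$$
\begin{aligned}
|g_a-g_b|_J&=\|g_a-g_b\|_2&&\text{if }ab\in J\text{ or }ab\text{ is auxiliary},\\
|g_a-g_b|_J&\ge L&&\text{if }ab\in E\setminus J,\\
|g_a-g_b|_J&\le2M&&\text{for all }a,b .
\end{aligned}\tag{5}
$$

*The norm.* A weight vector is a tuple $v=(v_J)_{J\subseteq E}$ with $v_J\in\mathbb R^{k+2}$. Write $\bar v=\sum_Jv_J$. Fix $0<\eta\le2^{-N/2}$ with $\lambda(1+2\eta)<L$. For $0\le\theta\le1/N$, define
$$
\|v\|_{*,\theta}=\max\Big\{\|\bar v\|_2,\Big(\sum_J|v_J|_J^2\Big)^{1/2}\Big\}+\eta\sum_J(1+\theta|J|)\,|v_J|_J .
$$
The dual norm in the theorem is $\|\cdot\|_{*,\theta}$ for a sufficiently small $\theta>0$.

By Cauchy–Schwarz, the second term is at most twice the first. In the second case, each $|z|_J$ is equivalent to $(\|z\|_2^2+\|Fz\|_2^2)^{1/2}$ with distortion at most $\sqrt2K$. Replacing the outer maximum by a Euclidean sum costs a further factor $\sqrt2$. Thus the norm is $6K$-Euclidean in that case.

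*The distribution.* Identify $x\in\mathbb R^{k+2}$ with the functional $v\mapsto\langle\bar v,x\rangle$. Its primal norm is at most $\|x\|_2$. Hence $X=\{x:\|x\|_2\le1\}$ lies in the unit ball and has Rademacher constant $1$. Put $\beta=1/(8M)$, $\xi=\beta/L$, and
$$
x_{ab}=\frac14\Big(\frac{g_a}{\|g_a\|_2^2}+\frac{g_b}{\|g_b\|_2^2}\Big)+\beta u_{ab},\qquad u_{ab}=\frac{g_a-g_b}{\|g_a-g_b\|_2}.
$$
Then $x_{ab}\in X$ and $\langle g_a-g_b,x_{ab}\rangle=\beta\|g_a-g_b\|_2$. For $c\notin\{a,b\}$, we have $\langle g_a-g_c,x_{ab}\rangle\ge1/4$.

Spread mass $1/2$ uniformly over the $4k+2$ examples $(x_{ab},a)$ for ordered auxiliary pairs. Spread the other half uniformly over the $N$ examples $(x_{ab},a)$ for $ab\in E$, with one orientation per edge.

Let $W^J$ be the classifier whose weight for class $c$ has $g_c$ in component $J$ and zero elsewhere. Its differences have dual norm $(1+\eta+\eta\theta|J|)\,|g_a-g_b|_J$. By (5), its margin is at least
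$$
\gamma_J=\frac{\beta}{1+\eta+\eta\theta|J|}
$$
on the auxiliary examples and on $J$. On $E\setminus J$, its margin is at most $\beta/((1+\eta)L)<\xi$. Since $\gamma_E\ge\beta/(1+2\eta)>\lambda\xi$, we have $\mathcal R^{\lambda\xi}[W^E]=0$.

*The maximizers.* By a union bound, all auxiliary examples are observed with the probability stated in the theorem. Fix such a sample, and let $I$ be its set of observed edges.

Normalize classifiers by $w_o=0$ and $\max_c\|w_c\|_{*,0}=1$. This does not change margins, and it excludes only classifiers whose weights are all equal. Let $\mathcal K_\theta$ be the compact set of normalized classifiers satisfying
$$
\langle\bar w_y-\bar w_c,x\rangle\ge\gamma_I\|w_y-w_c\|_{*,\theta} \tag{6}
$$
for all observed $(x,y)$ and all $c\ne y$. It contains the normalization of every classifier with sample margin at least $\gamma_I$, including $W^I$.

We claim that $\mathcal K_\theta$ shrinks to the normalization of $W^I$ as $\theta\downarrow0$. By compactness, it suffices to identify every limit $W$ of elements of $\mathcal K_{\theta_n}$ with $\theta_n\downarrow0$ and $\theta_n>0$.

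For an element of $\mathcal K_\theta$ and an auxiliary pair $ab$, put $v=w_a-w_b$. Add (6) for $(x_{ab},a)$ against $b$ to (6) for $(x_{ba},b)$ against $a$. Since $x_{ab}-x_{ba}=2\beta u_{ab}$, we obtain
$$
(1+\eta+\eta\theta|I|)\langle\bar v,u_{ab}\rangle\ge\|\bar v\|_2+\eta\sum_J|v_J|_J+\eta\theta\sum_J|J|\,|v_J|_J . \tag{7}
$$
We always have $\langle\bar v,u_{ab}\rangle\le\|\bar v\|_2\le\sum_J\|v_J\|_2\le\sum_J|v_J|_J$. We now identify the limit in three steps.

First, letting $\theta\to0$ in (7) gives $\sum_J\|v_J\|_2\le\sum_J\langle v_J,u_{ab}\rangle$. So in the limit each $v_J$ is a nonnegative multiple of $g_a-g_b$. Apply this to the three sides of each triangle $o,o',c$. Since $g_o,g_{o'},g_c$ are linearly independent, the three multiples coincide. Hence
$$
w_c=\big(\alpha_J(g_c-g_o)\big)_{J\subseteq E}\quad\text{for all }c,
$$
where the $\alpha_J$ are nonnegative and not all zero.

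Second, for $ab\in I$, the limit of (6) gives $\sum_J\alpha_J|g_a-g_b|_J\le\sum_J\alpha_J$. By (5), $\alpha_J=0$ unless $ab\in J$. Thus $\alpha$ is supported on supersets of $I$.

Third, for $\theta>0$, (7) implies $\sum_J|J|\,|v_J|_J\le|I|\,\|\bar v\|_2$. Passing to the limit for the pair $oo'$ gives $\sum_J|J|\alpha_J\le|I|\sum_J\alpha_J$. So $\alpha$ is supported on $I$ alone, which proves the claim.

The margins are jointly continuous in $W$ and $\theta$ wherever the weight vectors are distinct. By the claim, for small $\theta>0$ every element of $\mathcal K_\theta$ has distinct weight vectors and margin below $\xi$ on all of $E\setminus I$. There are finitely many sets $I$, so one value of $\theta$ serves for all of them.

The sample margin is continuous on the nonempty compact set $\mathcal K_\theta$, and it is less than $\gamma_I$ for normalized classifiers outside this set. Its maximum is therefore attained, and every normalized maximizer lies in $\mathcal K_\theta$. Every maximizer consequently has
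$$
\mathcal R^\xi[W]\ge\frac{N-|I|}{2N}\ge\frac12\Big(1-\frac mN\Big).
$$
∎
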